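# A Short Proof of the Ishikawa Convergence Theorems for Asymptotically Strict Pseudocontractions in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Zhao and He for the Ishikawa process. The mapping is an asymptotically $\kappa$-strict pseudocontraction in the intermediate sense on a closed convex subset of a Hilbert space, with a fixed point and summable error terms. The proof needs continuity instead of uniform continuity and admits a larger range of parameters. Their strong convergence theorem for the hybrid process, which assumes a nonempty bounded fixed point set, is also proved for continuous mappings, with its original parameters.

## 1. Introduction and Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the set of fixed points of $T:C\to C$. We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. The metric projection onto $C$ satisfies $\langle P_Cx-z,\,x-P_Cx\rangle\ge0$ for all $z\in C$. We also use the identity
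$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{1.1}$$

Fix $\kappa\in[0,1)$ and a nonnegative sequence $\gamma_n\to0$, and put
$$\lambda=1-\kappa,\qquad A_n=I-T^n.$$
Following Sahu, Xu, and Yao [1], we call $T$ an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense* if
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|A_nx-A_ny\|^2+c_n,\qquad x,y\in C,\ n\ge1, \tag{1.2}$$
for some nonnegative sequence $c_n\to0$. Such a mapping need not be Lipschitzian. The case $c_n\equiv0$ gives the asymptotically $\kappa$-strict pseudocontractions of [2]. If also $\kappa=0$, one obtains the asymptotically nonexpansive mappings of Goebel and Kirk [3].

The Mann process for mappings satisfying (1.2) was treated in [1]. Zhao and He [4, Theorems 2.1 and 2.3] proved weak convergence of the Ishikawa process and strong convergence of a hybrid version. In both theorems $T$ is uniformly continuous and the parameters satisfy
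$$0<a\le\alpha_n\le\beta_n\le b,\qquad 1-2b-2K^2b^2>0,\qquad K=\frac{\kappa+\sqrt{2-\kappa}}{1-\kappa}. \tag{1.3}$$
(In [4] the quadratic inequality is solved for $b$.) Since $(\kappa+\sqrt{2-\kappa})^2\ge2$, we have $2K^2\ge4/\lambda^2$. Hence (1.3) implies
$$b<\frac{\lambda}{2}<\frac{1-\kappa}{1+\kappa}. \tag{1.4}$$

The purpose of this paper is to replace the two main parts of their argument by simpler ones.

The first part is the estimate for one step of the process. In [4], as in Ishikawa's original argument [5], $\|y_n-T^ny_n\|^2$ is expanded by (1.1) and a Lipschitz-type bound is inserted. This produces cubic terms in $\beta_n$ and leads to (1.3). We use only that $\langle x_n-T^nx_n,\,x_n-T^ny_n\rangle$ is nonnegative up to the error terms, which can be read off from (1.2) when $\beta_n<(1-\kappa)/(1+\kappa)$. For a single strict pseudocontraction, without powers or errors, the same threshold follows from the Ishikawa-type computation of He and Shi [6, Lemma 6.2] with Lipschitz constant $(1+\kappa)/(1-\kappa)$.

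The second part identifies the weak limits. In [4] one passes from $x_n-T^nx_n\to0$ to $x_n-Tx_n\to0$, then to $x_n-T^mx_n\to0$ for each $m$, and finally applies the demiclosedness principle [1, Proposition 3.1]. The first two passages use uniform continuity. We work instead with the points $T^{n-m}x_n$, which are already approximate fixed points of $T^m$. Both passages then disappear, and demiclosedness reduces to taking a limit in one inequality.

Two lemmas are needed. The first contains the inner product form of (1.2), due for strict pseudocontractions to Browder and Petryshyn [7], and a variant of a growth estimate from [1].

**Lemma 1.1.** *Let $T:C\to C$ satisfy (1.2). Then, for $x,y\in C$ and $n\ge1$,*
$$\lambda\|A_nx-A_ny\|^2\le2\langle A_nx-A_ny,\,x-y\rangle+\gamma_n\|x-y\|^2+c_n, \tag{1.5}$$
$$\|A_nx-A_ny\|^2\le\Big(\frac4{\lambda^2}+\frac{2\gamma_n}{\lambda}\Big)\|x-y\|^2+\frac{2c_n}{\lambda}. \tag{1.6}$$
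*In particular, if $s_n,t_n\in C$ and $s_n-t_n\to0$, then $A_ns_n-A_nt_n\to0$.*

*Proof.* Put $h=x-y$ and $r=A_nx-A_ny$. The left side of (1.2) is $\|h-r\|^2$, and expanding it gives (1.5). Then (1.6) follows from $2\langle r,h\rangle\le\frac\lambda2\|r\|^2+\frac2\lambda\|h\|^2$. □

**Lemma 1.2.** *Let $T:C\to C$ be continuous and satisfy (1.2). If $\{x_n\}\subset C$ is bounded, $x_{n+1}-x_n\to0$, and $A_nx_n\to0$, then $\omega_w(x_n)\subset F(T)$.*

*Proof.* Let $x_{n_j}\rightharpoonup z$. Then $z\in C$, because $C$ is weakly closed. Put $D=\sup_n\|x_n-z\|$ and fix $m\ge1$.

Since $x_{n+m}-x_n\to0$ and $A_nx_n\to0$, Lemma 1.1 gives $A_nx_{n+m}\to0$. Thus the points $w_n=T^{n-m}x_n$, $n>m$, satisfy
$$x_n-w_n=A_{n-m}x_n\to0,\qquad A_mw_n=(w_n-x_n)+A_nx_n\to0.$$
Apply (1.5), with index $m$, to $w_{n_j}$ and $z$, and let $j\to\infty$. The inner product tends to zero, since its first factor converges strongly and $w_{n_j}-z\rightharpoonup0$. Therefore
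$$\lambda\|z-T^mz\|^2\le\gamma_mD^2+c_m.$$
Hence $T^mz\to z$ as $m\to\infty$, and continuity gives $Tz=\lim_mT^{m+1}z=z$. □

## 2. Main Results

By (1.4), condition (1.3) implies condition (ii) below. The following theorem therefore contains [4, Theorem 2.1].

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be a continuous mapping satisfying (1.2), with $F(T)\ne\emptyset$. Given $x_1\in C$, define*
$$y_n=\beta_nT^nx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nT^ny_n+(1-\alpha_n)x_n. \tag{2.1}$$
*Suppose that*

(i) $\sum_n\alpha_nc_n<\infty$ *and* $\sum_n\big((1+\gamma_n)^2-1\big)<\infty$;

(ii) $a\le\alpha_n\le1-\kappa$ *and* $a\le\beta_n\le b$ *for all $n$, where* $0<a\le b<\dfrac{1-\kappa}{1+\kappa}$.

*Then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* Fix $p\in F(T)$. While considering a single step, we drop the index $n$ from $x,y,\alpha,\beta,\gamma,c$. Put
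$$u=x-T^nx,\qquad d=x-T^ny,\qquad E=\|A_ny\|^2-\|d\|^2,$$
so that $x-y=\beta u$ and $A_ny=d-\beta u$. Apply (1.1) and (1.2) to each of the two averages in (2.1), using $1-\alpha\ge\kappa$ for the second:
$$\begin{aligned}
\|y-p\|^2&\le(1+\gamma)\|x-p\|^2-\beta(\lambda-\beta)\|u\|^2+\beta c,\\
\|x_{n+1}-p\|^2&\le(1-\alpha)\|x-p\|^2+\alpha\big[(1+\gamma)\|y-p\|^2+\kappa E+c\big].
\end{aligned}$$
Together these give
$$\|x_{n+1}-p\|^2\le(1+\gamma)^2\|x-p\|^2-\alpha\beta(1+\gamma)(\lambda-\beta)\|u\|^2+\alpha\kappa E+\alpha\big(1+\beta(1+\gamma)\big)c. \tag{2.2}$$

To bound $E$, write (1.2) for the pair $x,y$:
$$\|u-d\|^2\le(1+\gamma)\beta^2\|u\|^2+\kappa\|(1+\beta)u-d\|^2+c.$$
With $\delta=\lambda-(1+\kappa)\beta$, which is positive by (ii), this expands to
$$(1+\beta)\delta\|u\|^2+\lambda\|d\|^2\le2(\beta+\delta)\langle u,d\rangle+\gamma\beta^2\|u\|^2+c.$$
The left side is nonnegative. Multiplying by $\beta/(\beta+\delta)\le1$, we get $-2\beta\langle u,d\rangle\le\gamma\beta^2\|u\|^2+c$. Hence
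$$E=\beta^2\|u\|^2-2\beta\langle u,d\rangle\le(1+\gamma)\beta^2\|u\|^2+c.$$
When this is inserted in (2.2), the coefficient of $-\|u\|^2$ becomes $\alpha\beta(1+\gamma)\delta$, which is at least $\varepsilon=a^2(\lambda-(1+\kappa)b)>0$. Thus $r_n=\|x_n-p\|^2$ satisfies
$$r_{n+1}\le(1+\gamma_n)^2r_n-\varepsilon\|A_nx_n\|^2+(3+\gamma_n)\alpha_nc_n,\qquad n\ge1. \tag{2.3}$$

We sum this recursion in the standard way (cf. [8]). By (i),
$$\sup_nr_n\le\Big(r_1+\sum_k(3+\gamma_k)\alpha_kc_k\Big)\prod_k(1+\gamma_k)^2<\infty.$$
So (2.3) has the form $r_{n+1}\le r_n-\varepsilon\|A_nx_n\|^2+\eta_n$, with $\eta_n\ge0$ summable. The nonnegative sequence $r_n+\sum_{k\ge n}\eta_k$ then decreases by at least $\varepsilon\|A_nx_n\|^2$ at step $n$. Consequently $\lim_n\|x_n-p\|$ exists and $A_nx_n\to0$.

Now $x_n-y_n=\beta_nA_nx_n\to0$, so $A_ny_n\to0$ by Lemma 1.1, and
$$x_n-x_{n+1}=\alpha_n(x_n-y_n+A_ny_n)\to0.$$
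Lemma 1.2 gives $\omega_w(x_n)\subset F(T)$.

We finish with Opial's argument [9]. If $p,q\in\omega_w(x_n)$, then $\|x_n-p\|^2-\|x_n-q\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit, and it converges weakly to that point. □

Taking $c_n\equiv0$ gives [4, Corollary 2.2] in the larger parameter range. Continuity is then automatic by (1.6).

**Corollary 2.2.** *Let $T:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with $F(T)\neq\emptyset$ and $\sum_n((1+\gamma_n)^2-1)<\infty$. Under condition (ii), the sequence (2.1) converges weakly to a fixed point of $T$.*

We turn to the hybrid process. The next statement is [4, Theorem 2.3] with continuity in place of uniform continuity.

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be a continuous mapping satisfying (1.2), with $F(T)$ nonempty and bounded. Assume (1.3). Given $x_1\in C$, define*
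$$\begin{aligned}
y_n&=\beta_nT^nx_n+(1-\beta_n)x_n,\qquad z_n=\alpha_nT^ny_n+(1-\alpha_n)x_n,\\
C_n&=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n-\rho_n\|x_n-T^nx_n\|^2\},\\
Q_n&=\{z\in C:\langle x_n-z,\,x_1-x_n\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}x_1,
\end{aligned} \tag{2.4}$$
*where*
$$\begin{aligned}
\theta_n&=\alpha_nc_nM_1+(2\gamma_n+\gamma_n^2)\sup_{p\in F(T)}\|x_n-p\|^2,\\
M_1&=\sup_n\{1+\beta_n(1+\gamma_n)+2\kappa\beta_n/\lambda^2\},\\
\rho_n&=\alpha_n\beta_n(1-2\beta_n-\kappa\gamma_n-2K^2\beta_n^2).
\end{aligned}$$
*Then $\{x_n\}$ is well defined and converges strongly to a point of $F(T)$ nearest to $x_1$.*

*Proof.* There are four steps. The first checks the constants in $C_n$. The others follow the hybrid projection argument of Nakajo and Takahashi [10], with Lemma 1.2 in place of demiclosedness.

*Step 1 ($F(T)\subset C_n$ whenever $x_n$ is defined).* Let $p\in F(T)$, and keep the notation of the preceding proof. By (1.4), $\alpha\le\beta<\lambda/2$, so the one-step estimate (2.2) holds with $z_n$ in place of $x_{n+1}$. Put $v=A_ny$, so that $d=v+\beta u$. From (1.6), $4/\lambda^2\le2K^2$, and $2\beta^2\le\lambda$, we obtain
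$$E\le-2\beta\langle u,v\rangle\le\beta\big(\|u-v\|^2-\|u\|^2\big)\le-\beta(1-\gamma-2K^2\beta^2)\|u\|^2+\frac{2\beta c}{\lambda^2}.$$
Insert this in (2.2). The coefficient of $c$ is at most $\alpha M_1$, and that of $-\|u\|^2$ is
$$\alpha\beta\big[(1+\gamma)(\lambda-\beta)+\kappa(1-\gamma-2K^2\beta^2)\big]\ge\alpha\beta\big[1-\beta-\kappa\gamma-2K^2\beta^2\big]\ge\rho_n.$$
Hence $p\in C_n$.

*Step 2 (the process is well defined and $F(T)\subset Q_n$).* Each of $C_n$ and $Q_n$ is cut out of $C$ by a continuous affine inequality in $z$, so both are closed and convex. We have $Q_1=C$. If $x_n$ is defined and $F(T)\subset Q_n$, then $F(T)\subset C_n\cap Q_n$ by Step 1. Thus $x_{n+1}$ exists, and the projection inequality gives $F(T)\subset C_n\cap Q_n\subset Q_{n+1}$.

*Step 3 ($\omega_w(x_n)\subset F(T)$).* The inequality defining $Q_n$ can be written as
$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2,\qquad z\in Q_n. \tag{2.5}$$
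Taking $z=p\in F(T)$ gives $\|x_n-x_1\|\le\|p-x_1\|$. Taking $z=x_{n+1}$ then shows that $\|x_n-x_1\|$ is nondecreasing, with a limit $\ell\le\operatorname{dist}(x_1,F(T))$, and that $x_{n+1}-x_n\to0$.

Since $\{x_n\}$ and $F(T)$ are bounded, $\theta_n\to0$. As $x_{n+1}\in C_n$,
$$\rho_n\|A_nx_n\|^2\le\|x_n-x_{n+1}\|^2+\theta_n\to0.$$
By (1.3), $\liminf_n\rho_n>0$. Hence $A_nx_n\to0$, and Lemma 1.2 applies.

*Step 4 (strong convergence).* Choose $z\in\omega_w(x_n)$. Then $z\in F(T)\subset Q_n$ for every $n$, and $\|z-x_1\|\le\ell$ by weak lower semicontinuity of the norm. So $z$ is a point of $F(T)$ nearest to $x_1$, and (2.5) gives
$$\|z-x_n\|^2\le\ell^2-\|x_n-x_1\|^2\to0.$$
□
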